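# Approximating Utilitarian and Egalitarian Welfare of Fractional Hedonic Games beyond Tree-like Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fractional hedonic game, agents are partitioned into coalitions, and each agent receives her average valuation of her own coalition. Exact algorithms for welfare maximization are known on tree-like graphs. On general graphs, the best known approximation ratio is 2 for both utilitarian and egalitarian welfare, even without weights. This guarantees utility only about $1/2$ when every agent could have utility almost 1.

We determine the asymptotically best polynomial-time guarantee in this regime. Let the weights lie in $[0,1]$, and let $\varepsilon>0$ be a sufficiently small constant. If minimum utility $1-\varepsilon$ is attainable, we find a partition with minimum utility $1-(1+o(1))\varepsilon\ln(1/\varepsilon)$, where $o(1)$ refers to $\varepsilon\to0$. The same holds for average utility. Unless P = NP, both bounds are optimal including the leading constant, even on unweighted graphs that are locally block graphs. We also improve both worst-case ratios: to $32/17$ for egalitarian welfare on unweighted undirected graphs, and to $1.85$ for utilitarian welfare with nonnegative weights.

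**Keywords:** Fractional hedonic game · approximation algorithms · hardness of approximation · block graphs.

## 1 Introduction

### 1.1 Definition and motivation

A fractional hedonic game [4] is given by a graph whose vertices are agents and whose weights are valuations. The utility of an agent is her total valuation of her coalition divided by its size. The *utilitarian welfare* of a partition is the sum of the utilities, and the *egalitarian welfare* is their minimum. Both are NP-hard to maximize [5].

Hanaka, Ikeyama and Ono [15] gave (pseudo)polynomial-time algorithms for both objectives on graphs of bounded treewidth. For unweighted block graphs, they proved that some utilitarian optimum consists of cliques and stars, and they computed it along the block-cut tree. Their result combines two properties: good coalitions have a simple shape, and they overlap in a tree pattern.

We ask how much is lost without the second property. For egalitarian welfare, the first one largely survives. On every unweighted graph, stars attain each feasible level $1/k$ with $k\ge3$, and cliques attain each feasible level $1-1/k$ (Section 3). Stars can be packed by matching techniques, so the main obstacle is choosing among large overlapping coalitions.

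The known 2-approximations avoid this choice. On a graph that can be partitioned into cliques of size 1000, they guarantee utility $1/2$. For egalitarian welfare, even a small improvement requires serving every agent, since one agent left in a pair keeps the welfare at $1/2$.

### 1.2 Our contribution

Our main result determines the cost of this choice. Suppose that the weights lie in $[0,1]$. Fix a sufficiently small $\varepsilon>0$, and put $L=\ln(1/\varepsilon)$.

- If average utility $1-\varepsilon$ is attainable, we find a partition with average utility at least $1-\varepsilon(L+3)$ (Theorem 4).
- If minimum utility $1-\varepsilon$ is attainable, we find a partition with minimum utility at least $1-\varepsilon(L+O(L^{3/4}))$ (Theorem 5).
- It is NP-hard to distinguish unweighted graphs that admit *minimum* utility $1-\varepsilon$ from those that do not admit *average* utility $1-\varepsilon(L-O(\ln L))$ (Theorem 6).

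For every fixed $r$, the hardness holds even if any $r$ vertices induce a block graph. Thus the exact algorithm of [15] needs the global tree structure. In this regime, locally block graphs are asymptotically as hard as arbitrary graphs with weights in $[0,1]$.

We then drop the assumption on the optimum. Aziz et al. [5] asked whether their approximation ratios can be improved, and the best ratio for each objective currently stands at 2. We obtain $32/17$ for egalitarian welfare on unweighted undirected graphs (Theorem 2), and $1.85$ for utilitarian welfare with nonnegative weights (Theorem 3). The optimal worst-case ratios remain open.

All our algorithms are deterministic and run in polynomial time. The exponents are large, and in Theorems 4 and 5 they depend on $\varepsilon$.

**Table 1.** Polynomial-time guarantees. The last row concerns average or minimum utility.

| objective | instances | previous | this paper |
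|---|---|---|---|
| egalitarian | unweighted, undirected | ratio 2 [22] | ratio $32/17$ [Thm. 2] |
| utilitarian | nonnegative weights | ratio 2 [5, 13] | ratio $1.85$ [Thm. 3] |
| both | weights in $[0,1]$, optimum $\ge1-\varepsilon$ | about $1/2$ (egalitarian: unweighted only) | $1-(1+o(1))\varepsilon\ln\frac1\varepsilon$, tight unless P = NP [Thms. 4–6] |

### 1.3 Related work

**Complexity and algorithm.** On unweighted graphs, Aziz et al. [5] obtained ratio 2 for utilitarian welfare and ratio 3 for egalitarian welfare. Flammini et al. [13] showed that a maximum weight matching has utilitarian ratio 2 for all weights. Bazgan, Casel and Cazals [6] obtained better utilitarian ratios on cubic graphs and on graphs of large minimum degree. Recently, Ma et al. [22] improved the egalitarian ratio to 2 and proved that any ratio below $4/3$ is NP-hard.

**Covering and rounding.** The logarithm in our bounds is that of set cover. Feige [11] proved the $\ln n$ threshold, and Trevisan [27] proved hardness $\ln s-O(\ln\ln s)$ for sets of size at most $s$. Our reduction uses Feige's partition systems, sparsification in the spirit of Trevisan, and edge switching in the spirit of Erdős and Sachs [10].

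A small cover does not suffice for egalitarian welfare, because every chosen set must keep many vertices. A closer notion is a *shallow* cover, which covers each vertex only a few times. Planken and Ueckerdt [24] find covers of depth $O(s)$ in regular $s$-uniform hypergraphs, and of depth $O(\ln s)$ when the girth is at least four. Repeated sparsification by discrepancy or the local lemma appears in [8, 21]. To obtain leading constant 1, we bound the average depth inside each set.

The use of Haxell's matching condition [16] for max-min problems is due to Asadpour, Feige and Saberi [3]. Sampling from a configuration LP and then resolving conflicts is standard in allocation problems [12].

Section 2 collects notation and tools. Sections 3 and 4 treat egalitarian welfare on unweighted graphs. Section 5 gives the algorithms for weighted graphs, and Section 6 proves the lower bound.

## 2 Preliminaries

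### 2.1 Definitions, terminologies, and notation

Let $V$ be a set of $n$ vertices. A graph is a *block graph* if each biconnected component is a clique, or equivalently, if each cycle induces a clique. It is *$r$-locally block* if each set of at most $r$ vertices induces a block graph.

A *fractional partition* assigns numbers $y_S\ge0$ to nonempty sets $S\subseteq V$ so that $\sum_{S\ni v}y_S=1$ for all $v$. Families of sets may have repeated members. The *degree* of a vertex in a family is the number of members containing it.

### 2.2 Rounding tools

**Chernoff bound** [9, 18]. Let $Y$ be a sum of independent or negatively associated variables with values in $[0,\beta]$, and let $\mathbb EY\le\mu$. For $0\le t\le\mu$, each of the events $Y\ge\mathbb EY+t$ and $Y\le\mathbb EY-t$ has probability at most $\exp(-t^2/(3\beta\mu))$. The membership indicators of a uniform subset of fixed size are negatively associated. Negative association is preserved by independent unions and by increasing functions of disjoint sets of variables.

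**Beck–Fiala theorem** [7]. Suppose that a 0/1 matrix has at most $K$ ones in each column. The coordinates of a rational vector can be rounded up or down in polynomial time so that its product with each row changes by at most $2K$.

**Local lemma** [23, Thm. 1.4]. Consider bad events determined by independent variables with domains of bounded size. Suppose that each event involves boundedly many variables and each variable affects boundedly many events. Suppose also that, for each event, the events sharing a variable with it (including itself) have total probability at most $1/8$. Then an outcome avoiding all bad events can be found in deterministic polynomial time. This is the cited theorem with $x(E)=2\Pr[E]$.

**Hypergraph matching** [2, Thm. 1.3]. Fix $\zeta>0$. Consider a hypergraph on disjoint sets $A,Z$ whose edges have one vertex in $A$ and two in $Z$. Suppose that, for each $X\subseteq A$, every subset of $Z$ hitting all edges that meet $X$ has size greater than $(3+\zeta)(|X|-1)$. Then disjoint edges covering $A$ can be found in polynomial time.

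### 2.3 Fractional Hedonic Game

Agent $v$ values agent $u$ at a rational number $w_{vu}\ge0$, with $w_{vv}=0$. Weights need not be symmetric. An *unweighted* game is given by an undirected graph, with weight 1 on edges and 0 elsewhere. For $v\in C\subseteq V$, let
$$U(v,C)=\frac1{|C|}\sum_{u\in C}w_{vu},\qquad \mathtt{uw}(C)=\sum_{v\in C}U(v,C).$$
For a partition $\mathcal C$ of $V$, let $\mathtt{uw}(\mathcal C)=\sum_{C\in\mathcal C}\mathtt{uw}(C)$ and $\mathtt{ew}(\mathcal C)=\min_{v\in C\in\mathcal C}U(v,C)$. Their maxima are $\mathtt{uw}^*$ and $\mathtt{ew}^*$. Note that $\mathtt{ew}^*\le\mathtt{uw}^*/n$.

For weights in $[0,1]$, the *loss* of a nonempty coalition is
$$\mathtt{loss}(C)=|C|-\mathtt{uw}(C)=1+\frac1{|C|}\sum_{u,v\in C,\ u\ne v}(1-w_{vu}).\tag{1}$$
The losses in a partition $\mathcal C$ add up to $n-\mathtt{uw}(\mathcal C)$.

**Property 1.** For fixed $K$, one can compute in polynomial time a fractional partition into sets of size at most $K$ with $\sum_Sy_S\mathtt{uw}(S)\ge(1-1/K)\mathtt{uw}^*$.

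*Proof.* Maximizing this sum is a linear program of polynomial size. To bound its value, take an optimal partition. Replace each coalition $C$ larger than $K$ by all its $K$-subsets, with total weight $|C|/K$ spread uniformly. These subsets contribute $\frac{|C|}{K}\cdot\frac{K-1}{|C|-1}\mathtt{uw}(C)\ge(1-1/K)\mathtt{uw}(C)$. ∎

## 3 Maximizing egalitarian welfare on unweighted graphs: Characterization

The following counterpart of the clique-and-star theorem of [15] follows from classical factor theorems. Part (ii) and the case $k=2$ of part (i) are also contained in the analysis of Ma et al. [22].

**Theorem 1.** Let $G$ be an unweighted graph.

(i) For an integer $k\ge2$, $\mathtt{ew}^*\ge1-1/k$ holds if and only if $V$ can be partitioned into cliques of size at least $k$.

(ii) For an integer $k\ge3$, $\mathtt{ew}^*\ge1/k$ holds if and only if $G$ has a spanning subgraph whose components are stars with between 2 and $k$ vertices.

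*Proof.* In both parts, the stated partitions have the required welfare. For the converses, it suffices to partition each coalition $C$ of an optimum.

(i) The complement of $G[C]$ has maximum degree at most $t-1$, where $t=\lfloor|C|/k\rfloor$. By the Hajnal–Szemerédi theorem [14], such a graph has a proper $t$-coloring whose class sizes differ by at most one. The classes are cliques of $G$ of size at least $\lfloor|C|/t\rfloor\ge k$.

(ii) For $k\ge 3$, a graph has such a spanning subgraph if deleting any vertex set $S$ leaves at most $(k-1)|S|$ isolated vertices [1]. If $G[C]-S$ has an isolated vertex, then $|S|\ge|C|/k$. Hence at most $(k-1)|S|$ vertices remain. ∎

## 4 Maximizing egalitarian welfare on unweighted graphs: Algorithm

**Theorem 2.** Egalitarian welfare on unweighted graphs can be approximated within $32/17$ in polynomial time.

The main step is the following lemma. We choose cliques greedily, and then the large cliques lend vertices to the agents that were left behind.

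**Lemma 1.** If $G$ can be partitioned into cliques of size at least 17, a partition into cliques of size at least 3 can be found in polynomial time.

*Proof.* By linear programming, compute a fractional partition $(y_Q)$ into cliques $Q$ of size exactly 17. One exists, since a larger clique can be spread uniformly over its 17-subsets.

*Greedy cliques.* Repeatedly remove a largest clique among those of size at most 17, until no vertex remains. Let $h(v)$ be the size of the removed clique containing $v$, and let $A=\{v:h(v)\le2\}$.

List the vertices of any 17-clique $Q$ as $v_1,\dots,v_{17}$ in reverse order of removal. The clique $\{v_1,\dots,v_j\}$ was available when $v_j$ was removed, so $h(v_j)\ge j$. Therefore
$$|Q\cap A|\le2,\qquad \sum_{u\in Q\setminus A}\Bigl(1-\frac3{h(u)}\Bigr)\ge\sum_{j=4}^{17}\Bigl(1-\frac3j\Bigr)>9.18.\tag{2}$$

*Reserved vertices.* For $v\in A$ and $u\notin A$, put $a_{vu}=\sum_{Q\ni u,v}y_Q$. By (2), $\sum_{v\in A}a_{vu}\le2$. Set $x_u=3/h(u)$ for $u\notin A$, so that $x$ sums to 3 on each greedy clique outside $A$. We round $x$ to a 0/1 vector that preserves these sums and increases each row sum $\sum_ua_{vu}x_u$ by at most 2. The argument is iterated rounding as in [19, 20].

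Let $F\ne\emptyset$ be the current set of fractional coordinates. Permanently discard every row $v$ with $\sum_{u\in F}a_{vu}(1-x_u)\le2$, since such a row can increase by at most 2 from now on. By the bound on column sums, fewer than $\sum_{u\in F}(1-x_u)$ rows remain. At most $\sum_{u\in F}x_u$ greedy cliques meet $F$, because the fractional coordinates in each have a positive integer sum.

There are thus fewer than $|F|$ sums to preserve, and some nonzero direction supported on $F$ preserves them all. Move along it until another coordinate reaches 0 or 1, and repeat.

Call $u$ *reserved* if finally $x_u=1$. Let $Z$ be the set of unreserved vertices outside $A$. By (2), each $v\in A$ satisfies
$$\sum_{Q\ni v}y_Q|Q\cap Z|=\sum_{u\notin A}a_{vu}(1-x_u)\ge7.18.$$

*Lending.* Consider the triangles of $G$ with one vertex in $A$ and two in $Z$. Let $X\subseteq A$, and let $T\subseteq Z$ hit all these triangles that meet $X$. Every $Q$ meeting $X$ has $|Q\cap T|\ge|Q\cap Z|-1$. Hence
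$$2|T|\ \ge\ \sum_Qy_Q|Q\cap X|\,|Q\cap T|\ \ge\ \sum_{v\in X}\sum_{Q\ni v}y_Q(|Q\cap Z|-1)\ \ge\ 6.18|X|.$$
The hypergraph matching theorem with $\zeta=0.09$ gives disjoint triangles covering $A$. Output them together with the remainders of the greedy cliques outside $A$. Each remainder contains its three reserved vertices. ∎

*Proof of Theorem 2.* We may assume that no vertex is isolated, since otherwise $\mathtt{ew}^*=0$. Attempt to compute the following partitions, and return the best one found:

1. a partition into spanning stars with between 2 and $k$ vertices, for the least feasible $k\ge3$;
2. a partition into edges and triangles;
3. the partition of Lemma 1, stopping if a step fails or exceeds its time bound.

The first is an edge-minimal spanning subgraph with all degrees in $[1,k-1]$, which is computable by matching [26]. The second can be found in polynomial time whenever it exists [17].

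If $\mathtt{ew}^*<1/2$, apply Theorem 1(ii) with $k=\lceil1/\mathtt{ew}^*\rceil$. The first partition has welfare at least $1/k\ge\frac23\mathtt{ew}^*$.

If $1/2\le\mathtt{ew}^*<16/17$, the second partition exists by Theorem 1(i), and its welfare is at least $1/2$.

If $\mathtt{ew}^*\ge16/17$, Theorem 1(i) and Lemma 1 give welfare at least $2/3$. ∎

## 5 Weighted Graphs

### 5.1 Maximizing utilitarian welfare

**Theorem 3.** For nonnegative weights, utilitarian welfare can be approximated within $1.85$ in polynomial time.

**Theorem 4.** Fix $0<\varepsilon\le e^{-12}$, and let $L=\ln(1/\varepsilon)$. Given weights in $[0,1]$ with $\mathtt{uw}^*\ge(1-\varepsilon)n$, one can find in polynomial time a partition with utilitarian welfare at least $(1-\varepsilon(L+3))n$.

Both algorithms use the following *rounding at rate $\lambda$* of a fractional partition $y$. For each $S$, independently create a Poisson number of copies with mean $\lambda y_S$. Each vertex independently joins a uniformly random copy containing it. A vertex contained in no copy becomes a singleton.

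A Poisson variable $\xi$ with mean $\mu$ satisfies $\mathbb E[\xi g(\xi)]=\mu\mathbb E[g(\xi+1)]$. Thus the expected total welfare, or loss, of the copies of $S$ is $\lambda y_S$ times that of one extra copy of $S$ inserted into the experiment.

Let $P\subseteq S$ be the coalition formed by this extra copy, and let $k=|S|$. Each $z\in S$ lies in $N_z$ copies, where $N_z-1$ is Poisson with mean $\lambda$. Given these numbers, the vertices join $P$ independently with probabilities $p_z=1/N_z$. For distinct $u,v\in S$, define
$$q_{uv}=\mathbb E\left[\frac{\mathbf 1[u,v\in P]}{|P|}\right]=\mathbb E\left[\frac{p_up_v}{2+X}\right],\qquad X=|P\setminus\{u,v\}|,$$
where an empty $P$ contributes zero.

**Lemma 2.** If $\lambda=2$, then $2q_{uv}\ge0.323/(1.134+0.433k)$. If $\lambda\ge12$, then $q_{uv}\le1/k$.

*Proof.* Put $\mu=\sum_{z\in S\setminus\{u,v\}}p_z$. Jensen's inequality and the Cauchy–Schwarz inequality give
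$$q_{uv}\ge\mathbb E\frac{p_up_v}{2+\mu}\ge\frac{(\mathbb E\sqrt{p_up_v})^2}{2+\mathbb E\mu}.$$
Both $p_u$ and $p_v$ are decreasing functions of independent variables. Harris's inequality therefore gives $\mathbb E\sqrt{p_up_v}\ge(\mathbb E\sqrt{p_u})^2$. For $\lambda=2$,
$$\mathbb Ep_z=\frac{1-e^{-2}}2<0.433,\qquad \mathbb E\sqrt{p_z}\ge e^{-2}\sum_{j=0}^7\frac{2^j}{j!\sqrt{j+1}}>0.634.$$
The first claim follows from $2\cdot0.634^4>0.323$.

For the second claim, condition on all $N_z$. Then
$$\mathbb E\frac1{2+X}=\int_0^1t\,\mathbb E[t^X]\,dt\le\int_0^1e^{-(1+\mu)(1-t)}dt\le\frac1{1+\mu}\le\frac2{\sum_{z\in S}p_z}\le\frac2{k^2}\sum_{z\in S}N_z.$$
For $N=1+\mathrm{Poisson}(\lambda)$, we have $\mathbb EN^2\le(\lambda+2)^2$ and
$$\mathbb EN^{-4}\le\mathbb E\frac{24}{N(N+1)(N+2)(N+3)}\le\frac{24}{\lambda^4}.$$
By Hölder's inequality, $\mathbb E[N_z/(N_uN_v)]\le5(\lambda+2)/\lambda^2$. Hence $q_{uv}\le10(\lambda+2)/(k\lambda^2)\le1/k$. ∎

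**Lemma 3.** Fix $K,\lambda$ and $\zeta>0$, and let $W$ be the largest weight. If $y$ uses sets of size at most $K$, a partition with welfare at least the expected welfare of the rounding minus $\zeta W$ can be found in deterministic polynomial time.

*Proof.* Use conditional expectations, fixing first the numbers of copies and then the choices of the vertices. To evaluate the contribution of $S$, group the other sets by their intersection with $S$. The contribution is at most $KW$. It depends on at most $2^K+1$ independent Poisson variables of mean at most $\lambda$, and on the choices of at most $K$ vertices.

Considering only Poisson values up to $n$ causes error $n^{-\omega(1)}W$. So each conditional expectation can be evaluated, and each value chosen, within $n^{-c}W$ for any constant $c$. There are polynomially many steps, and instances of bounded size can be solved exactly. ∎

*Proof of Theorem 3.* Replacing $w_{uv}$ and $w_{vu}$ by their average preserves utilitarian welfare, so assume that the weights are symmetric. Then $\mathtt{uw}^*\ge W$. Take $y$ from Property 1 with $K=250$. We construct two partitions. The sums below range over sets of size $k=|S|\ge2$.

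The vector $x_{uv}=\sum_{S\ni u,v}y_S/(k-1)$ is a fractional matching of weight $\sum_Sy_S\mathtt{uw}(S)\frac{k}{2(k-1)}$. Compute a maximum weight fractional matching consisting of disjoint edges of value 1 and odd cycles of value $1/2$ [26]. Make each edge of value 1 and each triangle a coalition. The welfare of such an edge is its weight, and that of a triangle is $2/3$ of its weight.

Split a cycle of length $2j+1\ge5$ into one three-vertex path and $j-1$ edges, using the best rotation. Averaging over rotations shows that the welfare is at least $\frac{j-1+4/3}{2j+1}\ge\frac7{15}$ times the weight of the cycle. Thus we retain at least $14/15$ of the weight of the fractional matching. The first partition has welfare
$$W_1\ge\sum_Sy_S\mathtt{uw}(S)\frac{7k}{15(k-1)}.$$

Rounding at rate 2 gives, by Lemmas 2 and 3, a second partition with welfare
$$W_2\ge\sum_Sy_S\mathtt{uw}(S)\frac{0.323k}{1.134+0.433k}-10^{-4}W.$$
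In $0.6W_1+0.4W_2$, the coefficient of $y_S\mathtt{uw}(S)$ is at least
$$\frac{0.28}{1-1/k}+\frac{0.1139}{0.382+1/k}\ge\frac{(\sqrt{0.28}+\sqrt{0.1139})^2}{1.382}>0.543,$$
by the Cauchy–Schwarz inequality. The better partition therefore has welfare at least $(0.543\cdot0.996-10^{-4})\mathtt{uw}^*\ge\mathtt{uw}^*/1.85$. ∎

*Proof of Theorem 4.* Apply Property 1 with $K=\lceil L/\varepsilon\rceil$. It gives $\sum_Sy_S\mathtt{loss}(S)\le\varepsilon(1+1/L)n$. Round at rate $L$.

By (1) and Lemma 2, an extra copy of $S$ has expected loss at most
$$1+\sum_{u\ne v}q_{uv}(1-w_{vu})\le\mathtt{loss}(S).$$
The vertices contained in no copy contribute expected loss $e^{-L}n=\varepsilon n$. The total expected loss is thus at most $\varepsilon(L+2)n$. Lemma 3 with $\zeta=\varepsilon$ completes the proof. ∎

### 5.2 Maximizing egalitarian welfare

The preceding rounding leaves some agents with utility zero. We now obtain the same asymptotic guarantee for every agent.

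**Theorem 5.** Fix a sufficiently small $\varepsilon>0$, and let $L=\ln(1/\varepsilon)$. Given weights in $[0,1]$ with $\mathtt{ew}^*\ge1-\varepsilon$, one can find in polynomial time a partition with egalitarian welfare at least $1-\varepsilon(L+O(L^{3/4}))$.

The proof rests on a rounding lemma for set systems.

**Lemma 4.** Fix a sufficiently large integer $K$, and let $\ell=\lceil\ln K\rceil$. Let $\mathcal S$ be a family of sets with sizes between $K/\ell^3$ and $K$. Suppose that we are given $y\ge0$ on $\mathcal S$ with
$$1-1/\ell\le\sum_{S\ni v}y_S\le1\qquad(v\in V).$$
Then one can find in polynomial time a partition of $V$ in which each part $P$ is contained in some $S\in\mathcal S$ with $|P|\ge|S|/(\ell+3\ell^{3/4})$.

*Proof.* We construct a cover in which the average degree inside every set is about $\ell$. We then divide the vertices among the sets of this cover.

*Step 1: Reducing the degrees.* Apply the Beck–Fiala theorem to $K^2y$, and use the result as multiplicities. This gives a family whose degrees lie in $K^2(1\pm2/\ell)$.

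Keep each member independently with probability $\ell^4/K^2$. The degree of a given vertex deviates from its mean by more than $\ell^3$ with probability at most $2e^{-\ell^2/6}$. This event shares variables with at most $2K^3$ such events. The local lemma therefore gives a family $\mathcal F$ whose degrees lie in $\ell^4(1\pm3/\ell)$.

*Step 2: Separating large and small intersections.* For $S,T\in\mathcal F$, say that $T$ is *close to* $S$ if $|S\cap T|\ge|S|/\ell^2$. Since $\sum_T|S\cap T|\le2\ell^4|S|$, at most $2\ell^6$ members are close to a given $S$. Closeness implies $|S\cap T|\ge K/\ell^5$, so a given $T$ is close to at most $2\ell^9$ members.

Split each $S$ into *pieces* $R$ of size between $\ell^4$ and $2\ell^4$ such that
$$|R\cap T|\le2|R|/\ell^2\quad\text{whenever $T$ is not close to $S$.}\tag{3}$$
In a uniformly random split with prescribed piece sizes, a given pair $(R,T)$ violates (3) with probability at most $e^{-\ell^2/3}$. There are at most $2K^2\ell^4$ relevant pairs. Hence a suitable split exists, and exhaustive search finds it.

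*Step 3: Choosing the cover.* Put $m=\ell+\lceil\sqrt\ell\rceil$. Keep each $T\in\mathcal F$ independently with probability $m/\ell^4$, and let $X_T$ be its indicator. The resulting degree $N_v$ of a vertex satisfies $|\mathbb EN_v-m|\le4$. For each $S\in\mathcal F$ and each piece $R$ of $S$, define
$$Y_S=\sum_{T\text{ close to }S}\frac{|S\cap T|}{|S|}X_T,\qquad Y_{S,R}=\sum_{T\text{ not close to }S}\frac{|R\cap T|}{|R|}X_T.$$
All these variables have mean at most $2\ell$, and
$$\frac1{|S|}\sum_{v\in S}N_v=Y_S+\sum_R\frac{|R|}{|S|}Y_{S,R}.\tag{4}$$

We use the following bad events. Every entry of the table is an upper bound. The last two probabilities come from the Chernoff bound, with $\beta=1$ and, by (3), $\beta=2/\ell^2$.

| event | probability | variables involved | events affected by one $X_T$ |
|---|---|---|---|
| $N_v=0$ | $e^{4-\sqrt\ell}/K$ | $2\ell^4$ | $K$ |
| $Y_S>\mathbb EY_S+\ell^{3/4}$ | $e^{-\sqrt\ell/6}$ | $2\ell^6$ | $2\ell^9$ |
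| $Y_{S,R}>\mathbb EY_{S,R}+\ell^{3/4}$ | $e^{-\ell^{5/2}/12}$ | $4\ell^8$ | $2K\ell^4$ |

For large $K$, the events affected by one variable have total probability at most $e^{-\sqrt\ell/7}$. The events sharing a variable with a given event thus have total probability at most $4\ell^8e^{-\sqrt\ell/7}\le1/8$.

The local lemma gives an outcome avoiding all bad events. The kept sets cover $V$. By (4), the average of $N_v$ over each kept set is at most $m'=m+4+2\ell^{3/4}$.

*Step 4: Dividing the vertices.* Let each vertex $v$ send $1/N_v$ units of flow to each kept set containing it. A kept set $S$ receives
$$\sum_{v\in S}\frac1{N_v}\ge\frac{|S|^2}{\sum_{v\in S}N_v}\ge\frac{|S|}{m'}.$$
By integrality of flows, we can assign every vertex to a kept set containing it so that each $S$ receives at least $\lfloor|S|/m'\rfloor$ vertices. Since $|S|\ge K/\ell^3$, this is at least $|S|/(\ell+3\ell^{3/4})$ for large $K$. ∎

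*Proof of Theorem 5.* Put $K=\lceil L^2/\varepsilon\rceil$, $\ell=\lceil\ln K\rceil=L+O(\ln L)$ and $\delta=L^{-1/4}$. For $v\in S$, let $d(v,S)=\sum_{u\in S}(1-w_{vu})$, so that $U(v,S)=1-d(v,S)/|S|$.

Call a nonempty set $S$ *good* if $|S|\le K$ and $d(v,S)\le(1+\delta)\varepsilon|S|$ for all $v\in S$. Since $d(v,S)\ge1$, a good set has size at least $1/(2\varepsilon)\ge K/\ell^3$.

We claim that the good sets admit weights $y$ as in Lemma 4. Consider an optimal partition. Its coalitions of size at most $K$ are good, and we give them weight 1. For a larger coalition $C$, spread weight $|C|/K$ uniformly over its $K$-subsets, and discard those that are not good.

To bound the discarded weight at $u\in C$, let $S$ be a uniform $K$-subset of $C$. Condition on $u,v\in S$, allowing $u=v$. The vertices $u$ and $v$ contribute at most $2\le\delta\varepsilon K/2$ to $d(v,S)$. Every other vertex of $C$ is present with probability at most $K/|C|$, so the other vertices contribute at most $\varepsilon K$ in expectation.

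By the Chernoff bound, $v$ violates the condition for goodness with probability at most $\exp(-\delta^2\varepsilon K/12)$. Summing over $v$, we obtain
$$\Pr[S\text{ is not good}\mid u\in S]\le Ke^{-L^{3/2}/12}\le1/\ell.$$
This proves the claim.

Enumerate the good sets, find such weights by linear programming, and apply Lemma 4. If $v$ belongs to a resulting part $P\subseteq S$, then
$$1-U(v,P)=\frac{d(v,P)}{|P|}\le\frac{d(v,S)}{|P|}\le(1+\delta)\varepsilon(\ell+3\ell^{3/4})=\varepsilon\bigl(L+O(L^{3/4})\bigr).\qquad∎$$

## 6 Locally Block Graphs

We finally show that Theorems 4 and 5 have the optimal leading constant.

**Theorem 6.** There is an absolute constant $\alpha$ such that, for every sufficiently large integer $s$ and every fixed $r\ge3$, it is NP-hard to distinguish the following cases for an unweighted $r$-locally block graph.

- **Yes:** The graph can be partitioned into cliques of size $s$, so $\mathtt{ew}^*\ge1-1/s$.
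- **No:** $\mathtt{uw}^*/n<1-(\ln s-\alpha\ln\ln s)/s$.

Taking $s=\lceil1/\varepsilon\rceil$ gives the bound stated in Section 1.2.

### 6.1 Construction

An instance of Label Cover consists of a bipartite graph on $A\cup B$, alphabets $\Sigma_A,\Sigma_B$, and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge $ab$. A labeling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$.

We use the following consequence of the PCP theorem and parallel repetition [11, 25]. There is an absolute constant $\kappa\ge1$ such that, for each fixed $0<\gamma<1/2$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\gamma$ fraction of the edges. Moreover, all vertices of $A$ have the same degree $D_A$, all vertices of $B$ have the same degree $D_B$, and $D_A,D_B,|\Sigma_A|,|\Sigma_B|\le\gamma^{-\kappa}$.

For an integer $c\ge3$, put
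$$\gamma=\frac1{2c^4(c+1)^3},\qquad D=\lceil\gamma^{-\kappa}\rceil,\qquad \eta=\frac{e^{-c-3}}{16(c+1)}.$$
Choose the largest $c$ with $12D^3\le\eta s$. Then $c=\ln s-O(\ln\ln s)$ and $3c/s\le\eta$.

A *type* is a tuple $(b,a_1,\dots,a_c,x)$, where $b\in B$, the $a_i$ are neighbors of $b$ (not necessarily distinct), and $x:\Sigma_B\to\{1,\dots,c\}$. Create $sR$ vertices of each type, where $R$ is a large constant chosen below. Let $V_b$ be the set of vertices whose type begins with $b$.

For $a\in A$ and $\sigma\in\Sigma_A$, let $Q_{a\sigma}$ consist of the vertices whose type satisfies
$$b\in N(a)\quad\text{and}\quad a_{x(\pi_{ab}(\sigma))}=a.$$
This set contains a $1/D_B$ fraction of $V_b$ for each $b\in N(a)$. Hence all these sets have the same size $sM$, for an integer $M\ge R$. We have $n=|A|sM$ and $|V_b|\ge sM/D$. At most $D^2$ of the sets meet a given $V_b$.

We will split each set $Q=Q_{a\sigma}$ into $M$ numbered *cells* of size $s$. The graph $G$ is obtained by making every cell a clique. Let $I$ be the bipartite incidence graph of vertices and cells. A cycle in $I$ is *short* if its length is at most $2r$.

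For numbers $\varphi_Q\in[0,1]$, define
$$u_b(\varphi)=\frac1{|V_b|}\sum_{v\in V_b}\prod_{Q\ni v}(1-\varphi_Q),\qquad u(\varphi)=\frac1{|B|}\sum_{b\in B}u_b(\varphi).$$
The *profile* of a family of cells is the vector $\varphi$ recording the fraction of the cells of each $Q$ that it contains.

**Lemma 5.** For a sufficiently large constant $R$, cells with the following properties can be found in deterministic polynomial time. The graph $I$ has no short cycle, and every family of cells with profile $\varphi$ leaves at least $(u(\varphi)/2-2\eta)n$ vertices uncovered.

*Proof.* Split the sets $Q$ independently and uniformly at random. Implicit constants in this proof may depend on $s$ and $r$, but not on $R$ or the instance size.

*Coverage.* Let $E_b$ be the event that some family of cells, with profile $\varphi$, leaves fewer than $(u_b(\varphi)/2-\eta)|V_b|$ vertices of $V_b$ uncovered. There are at most $2^{D^2M}$ relevant choices of cell numbers. Fix one. We may assume that $u_b(\varphi)>2\eta$.

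In each $Q$, the union of the chosen cells is a uniform subset of density $\varphi_Q$. Thus the indicators of being uncovered are negatively associated. Their sum over $V_b$ has mean $\mu=u_b(\varphi)|V_b|\ge2\eta sM/D$. It falls below $\mu/2$ with probability at most $e^{-\mu/12}\le e^{-2D^2M}$. A union bound gives $\Pr[E_b]\le e^{-M}$.

*Short cycles.* Call an edge of $I$ *bad* if it lies on a short cycle. Let $E_Q$ be the event that more than $\sqrt M$ edges at the cells of $Q$ are bad. There are $O(M^{2j})$ potential cycles of length $2j\le2r$ through a cell of $Q$. Each prescribes $2j$ distinct incidences, and so occurs with probability $O(M^{-2j})$. Markov's inequality gives $\Pr[E_Q]=O(M^{-1/2})$.

Each event $E_b$ or $E_Q$ depends only on the splits belonging to a ball of radius $2r$ in the Label Cover graph. It therefore shares variables with $O(1)$ events. For large $R$, the local lemma finds splits avoiding all these events.

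*Switching.* Suppose that a bad edge $vX$ remains, where $X$ is a cell of $Q$. Choose an edge $v'X'$ that is not bad, with $X'$ a cell of $Q$, at distance greater than $2r$ from $vX$. Such an edge exists for large $R$: of the $sM$ edges at the cells of $Q$, at most $\sqrt M$ are bad and $O(1)$ are too near. Replace the two edges by $vX'$ and $v'X$. The cells still split $Q$ into sets of size $s$.

No short cycle uses exactly one new edge, by the distance condition. For the same reason, a short cycle using both would contain an old path from $v'$ to $X'$ avoiding the edge $v'X'$. That edge would then have been bad. So the switch creates no short cycle, and the set of bad edges strictly shrinks.

After at most $D|A|\sqrt M$ switches, no short cycle remains. At most $2D|A|\sqrt M\le\eta n$ vertices have changed cells. Summing the coverage bounds over $b$ and subtracting these vertices proves the lemma. ∎

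### 6.2 Correctness

**Lemma 6.** Suppose that no labeling satisfies more than a $\gamma$ fraction of the edges. If $\sum_Q\varphi_Q\le c|A|$, then $u(\varphi)\ge8\eta$.

*Proof.* Form random lists $\Lambda(a)\subseteq\Sigma_A$ by including each $\sigma$ independently with probability $\varphi_{Q_{a\sigma}}$. Independently choose a uniform type $(b,a_1,\dots,a_c,x)$, and put $\Lambda_i=\pi_{a_ib}(\Lambda(a_i))$. By the definition of the sets $Q_{a\sigma}$, the number $u(\varphi)$ is the probability that, for every $i$, the function $x$ avoids the value $i$ on $\Lambda_i$.

Each $a_i$ is uniform in $A$, so $\mathbb E\sum_i|\Lambda(a_i)|\le c^2$. Put $h=c(c+1)$. By Markov's inequality, the sum is at most $h$ with probability at least $1/(c+1)$.

Fix the lists and two indices $i\ne j$. Let $p$ be the probability that $|\Lambda(a_i)|,|\Lambda(a_j)|\le h$ and $\Lambda_i\cap\Lambda_j\ne\emptyset$. Label each $a$ with a random member of its list. Label each $b$ by projecting an independent random member of the list of a random neighbor. Use arbitrary labels when a list is empty. In expectation, this labeling satisfies at least a $p/h^2$ fraction of the edges. Hence $p\le h^2\gamma$.

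It follows that, with probability at least
$$\frac1{c+1}-c^2h^2\gamma=\frac1{2(c+1)},$$
the sets $\Lambda_i$ are pairwise disjoint and have total size at most $h$. This event does not involve $x$. Given the event, $x$ avoids all the forbidden values with probability at least $(1-1/c)^h\ge e^{-c-3}$. Thus $u(\varphi)\ge8\eta$. ∎

**Lemma 7.** The graph $G$ is $r$-locally block. Moreover, for every coalition $C$, some cell contains all but at most $3\,\mathtt{loss}(C)$ vertices of $C$.

*Proof.* A cycle of length at most $r$ in $G$ gives a closed walk of length at most $2r$ in $I$. The edges of this walk form a tree. Each vertex of the cycle is visited only once, so it is a leaf of that tree. Hence the walk uses a single cell, and the cycle induces a clique. This proves the first claim. It also shows that every triangle lies in a cell. Two adjacent vertices lie in a unique cell, so this cell contains all their common neighbors.

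By (1), $\mathtt{loss}(C)=1+d$, where $d$ is the average degree of the complement of $G[C]$. If $|C|\le2(1+d)$, any cell will do. Otherwise, choose $u\in C$ with at most $d$ non-neighbors in $C$. At least $|C|/2>1+d$ vertices of $C$ have at most $2d$ non-neighbors in $C$, so one of them, $v$, is adjacent to $u$. The cell containing $u$ and $v$ misses at most $3d$ vertices of $C$. ∎

*Proof of Theorem 6.* For fixed $s$ and $r$, the construction takes polynomial time.

Suppose that labels $\sigma_a$ and $\beta_b$ satisfy every edge. A vertex of type $(b,a_1,\dots,a_c,x)$ belongs to $Q_{a\sigma_a}$ exactly when $a=a_{x(\beta_b)}$. Thus the sets $Q_{a\sigma_a}$ partition $V$, and their cells form a partition into cliques of size $s$.

Now suppose that no labeling satisfies more than a $\gamma$ fraction of the edges, and that some partition has total loss at most $cn/s$. Each coalition has loss at least 1, so there are at most $cn/s=c|A|M$ coalitions. By Lemma 7, at most this many cells cover all but $3cn/s\le\eta n$ vertices.

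The profile of these cells satisfies $\sum_Q\varphi_Q\le c|A|$. By Lemmas 5 and 6, they leave at least $2\eta n$ vertices uncovered, a contradiction. Therefore $\mathtt{uw}^*/n<1-c/s$. ∎

The threshold also has a purely graph-theoretic form.

**Corollary 1.** Fix $\zeta>0$ and a sufficiently large integer $s$. Given a graph that can be partitioned into cliques of size at least $s$, one can find in polynomial time a partition into cliques of size at least $(1-\zeta)s/\ln s$. Finding one into cliques of size at least $(1+\zeta)s/\ln s$ is NP-hard.

*Proof.* For the algorithm, apply Lemma 4 to a fractional partition into $s$-cliques. A partition into cliques of size at least $t$ has average utility at least $1-1/t$, so hardness follows from Theorem 6. ∎
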